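# On the Best Possible Rates of Prescribed Relaxation Methods for Non-Symmetric Positive Definite Systems

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let

$$Ax=b,\qquad A=I+L+U, \tag{1.1}$$

be a non-singular real system of order $n$, scaled to have unit diagonal, with $L$ and $U$ strictly lower and upper triangular. Put $H=\frac12(A+A^T)$. To *relax* equation $j$ with the factor $\omega$ is to subtract $\omega(Ax-b)_j$ from $x_j$. This multiplies the error $u=x-A^{-1}b$ by

$$R_j(\omega)=I-\omega E_jA,\qquad E_j=e_je_j^T. \tag{1.2}$$

Any $n$ relaxations count as one *sweep*. Successive over-relaxation (SOR) takes the equations in the order $1,\dots,n$. Symmetric SOR (SSOR) alternates this order with its reverse.

For symmetric positive definite $A$, SOR converges whenever $0<\omega<2$ (Ostrowski [10]). Broyden [3] proved that symmetry can be dropped if $H\ge\mu I$ with $\mu>0$ and $\omega$ is small enough. In the worst case his criterion needs $\omega$ of order $\mu$, and the number of sweeps is then of order $\mu^{-2}$. For symmetric matrices order $\mu^{-1}$ suffices [7]. This paper shows that a suitable random order and choice of factors removes the loss, and that no deterministic prescription with bounded factors does so for all $n$.

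To be precise, let $\mathcal C(\mu,\beta)$ be the class of real matrices, of all orders, with unit diagonal, with $H\ge\mu I$, and with all absolute row and column sums at most $\beta$. A *prescribed method* is a finite list of relaxations for each $n$. The list may be random and may depend on $n,\mu,\beta$ and the required accuracy, but not otherwise on the system or the iterates. The method *solves $\mathcal C(\mu,\beta)$ to accuracy $\epsilon$ in $m$ sweeps* if, for every $n$, the list has expected length at most $mn$ and its product $T$ satisfies

$$\mathbb E|Tu|^2\le\epsilon^2|u|^2 \tag{1.3}$$

for all $u$ and all $A$ of order $n$ in the class. Thus $m$ must not depend on $n$. Here $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ will be the spectral norm, and $0<\epsilon\le\frac12$ throughout.

For fixed $\beta\ge3$ and small $\mu$, the following bounds on $m/\log(1/\epsilon)$ are proved, up to constant factors.

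| List | Factors | Necessary | Sufficient |
|---|---|---|---|
| random | any real numbers | $\mu^{-1}$ | $\mu^{-1}$ |
| random | one constant in $(1,2)$ | $\mu^{-1}$ | $\mu^{-6/5}$ |
| deterministic | in a compact interval larger than $[0,2]$ | $\mu^{-1}\log\mu^{-1}$ | $\mu^{-1-\delta}$, any $\delta>0$ |
| deterministic | in $[0,2]$ | $\mu^{-3/2}$ | $\mu^{-3/2}$, by SSOR |

The principal result is the method of the first line. Its parameters do not depend on $\mu$, and it needs a bound only on the Euclidean lengths of the rows and columns of $A$.

Further criteria for non-symmetric SOR and related splittings were given by Niethammer [9] and by Zhang and Benzi [17]. Random orderings were analysed for symmetric matrices by Leventhal and Lewis [7], and for generalized diagonally dominant ones by Frommer and Szyld [4]. Methods that add extrapolation and auxiliary vectors are known to attain order $\mu^{-1}$ [1, 13], but they are not sequences of relaxations.

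For saddle-point problems in two blocks of variables, Lee, Cho and Yun [5] obtained the exponent $3/2$ by alternation. Shugart and Altschuler [12] obtained the optimal exponent by pairs of steps that almost cancel, some of them negative. That idea is the closest to the one used here. Their construction depends on the saddle-point structure, and they point out obstacles to extending it to general monotone operators. Other borrowed devices are credited where they occur.

**2. The Nested Method.** Since $E_jAE_j=E_j$, two consecutive relaxations of one equation combine into one:

$$R_j(\omega)R_j(\sigma)=R_j(\theta),\qquad 1-\theta=(1-\omega)(1-\sigma). \tag{2.1}$$

The method nests such pairs inside one another. Fix $p>0$ and $0<\theta<1$. One *cycle* is as follows.

(i) Draw $K\in\{0,1,2,\dots\}$ from the geometric distribution with mean $pn$.

(ii) Draw, all independently, uniform indices $j_1,\dots,j_K$ and pairs

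$$(\sigma_k,\omega_k)=(2,\;2-\theta)\quad\text{or}\quad\left(-2,\;\tfrac{2+\theta}{3}\right),\qquad\text{each with probability }\tfrac12 . \tag{2.2}$$

(iii) Relax $j_K,\dots,j_1$ with the factors $\sigma_K,\dots,\sigma_1$, and then $j_1,\dots,j_K$ with the factors $\omega_1,\dots,\omega_K$.

Both pairs in (2.2) satisfy (2.1). A cycle costs $2p$ sweeps on average. The random choices must be stored or regenerated, but no second vector of unknowns or residuals is used.

THEOREM 1. *Let $A$ be real and non-singular, with unit diagonal and with $H\ge\mu I$, where $\mu\ge0$. Let $s$ be its least singular value, and let every row and column have Euclidean length at most $\beta$. Put*

$$p=\frac1{2500\beta^4},\qquad\theta=\frac p{600},\qquad\alpha=\frac{p(4-\theta)}3 .$$

*Then the error after $N$ independent cycles satisfies*

$$\mathbb E|u_N|^2\le1.1\left[1-p\theta\left(\mu+\tfrac12ps^2\right)\right]^N|(I+\alpha A)u_0|^2. \tag{2.3}$$

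*In particular, for $\mu>0$ the method solves $\mathcal C(\mu,\beta)$ to accuracy $\epsilon$ in $O(\beta^4\mu^{-1}\log(1/\epsilon))$ sweeps.*

*Proof.* Continue the draws in (ii) indefinitely, independently of $K$. Put $T_0=I$ and $T_k=R_{j_k}(\omega_k)T_{k-1}R_{j_k}(\sigma_k)$, so that a cycle multiplies the error by $T_K$. By (2.1) and induction, $T_k=I-W_kA$, where $W_0=0$ and

$$W_{k+1}=(I-\omega EA)W_k(I-\sigma AE)+\theta E .$$

Here $E=E_{j_{k+1}}$, and $\sigma,\omega$ also belong to draw $k+1$. Write $\operatorname{dg}Z$ for the diagonal part of $Z$. The increment $\Delta_k=W_{k+1}-W_k$ is

$$\Delta_k=\theta E-\omega EAW_k-\sigma W_kAE+\omega\sigma E\operatorname{dg}(AW_kA). \tag{2.4}$$

Its conditional mean, given $W_k$, is $Z_k/n$, where

$$Z_k=\theta I-\bar\omega AW_k-\bar\sigma W_kA+\gamma\operatorname{dg}(AW_kA) \tag{2.5}$$

and $\bar\omega,\bar\sigma,\gamma$ are the means of $\omega,\sigma,\omega\sigma$. For the pairs (2.2),

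$$\bar\sigma=0,\qquad\bar\omega=\tfrac{4-\theta}3\in[1,\tfrac43],\qquad\gamma=\tfrac{4(1-\theta)}3\in[0,\tfrac43].$$

Thus $Z_k=\theta I-\mathcal LW_k$, where $\mathcal LZ=\bar\omega AZ-\gamma\operatorname{dg}(AZA)$.

The geometric length, a device used for stochastic gradient methods in [6], gives $\Pr(K>k)=pn\Pr(K=k)$. Consequently

$$\mathbb E\sum_{k<K}c_k=pn\,\mathbb Ec_K,\qquad \mathbb E\left(1+\frac cn\right)^K=\frac1{1-pc}\quad(0\le pc<1), \tag{2.6}$$

for any non-random sequence $c_k$ of numbers or matrices for which $c_K$ is integrable. The size of $W=W_K$ will be estimated first, and its mean will then be identified.

(a) *The second moment.* For a random matrix $Z$ define the norm

$$\|Z\|_*=\sup_{|v|=1}\left(\mathbb E|Zv|^2\right)^{1/2},$$

the vector $v$ being non-random. Since $|(AZA)_{ii}|\le\beta|ZAe_i|$ and $|Ae_i|\le\beta$,

$$\|\operatorname{dg}(AZA)\|_*\le\beta^2\|Z\|_*. \tag{2.7}$$

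If $Z$ is independent of $E$, averaging over the index gives

$$\sqrt n\,\|EZ\|_*=\|Z\|_*,\qquad\sqrt n\,\|AEZ\|_*\le\beta\|Z\|_*,\qquad\sqrt n\,\|ZAE\|_*\le\beta\|Z\|_*. \tag{2.8}$$

Put $w_k=\|W_k\|_*$, $y_k=\|AW_k\|_*$, $z_k=\|Z_k\|_*$ and

$$M_k=(\theta^2+z_k^2+\beta^4w_k^2)^{1/2}.$$

Solving (2.5) for $AW_k$ and using Cauchy's inequality gives $y_k\le\theta+z_k+\frac43\beta^2w_k\le2M_k$. Since $\beta\ge1$ and $|\sigma|,|\omega|\le2$, equations (2.4), (2.7) and (2.8) give

$$\begin{aligned}
\sqrt n\,\|\Delta_k\|_*&\le\theta+2y_k+2\beta w_k+4\beta^2w_k\le11M_k,\\
\sqrt n\,\|A\Delta_k\|_*&\le\beta\theta+2\beta y_k+2\beta y_k+4\beta^3w_k\le13\beta M_k,\\
\sqrt n\,\|\mathcal L\Delta_k\|_*&\le\tfrac43(13\beta+11\beta^2)M_k\le32\beta^2M_k .
\end{aligned}$$

Expanding $\mathbb E|(W_k+\Delta_k)v|^2$ shows that

$$w_{k+1}^2\le w_k^2+\frac{2w_kz_k+121M_k^2}n\le w_k^2+\frac{123M_k^2}n. \tag{2.9}$$

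Similarly $Z_{k+1}=Z_k-\mathcal L\Delta_k$, so that

$$\mathbb E|Z_{k+1}v|^2=\mathbb E|Z_kv|^2-\frac2n\,\mathbb E\,(Z_kv)^T(\mathcal LZ_k)v+\mathbb E|(\mathcal L\Delta_k)v|^2 .$$

Now $(Z_kv)^TAZ_kv\ge0$, because $H\ge0$. For $|v|=1$ the middle term is therefore at most $\frac83\beta^2z_k^2/n$, and

$$z_{k+1}^2\le z_k^2+1027\beta^4M_k^2/n. \tag{2.10}$$

Hence $M_{k+1}^2\le(1+1150\beta^4/n)M_k^2$. Since $M_0^2=2\theta^2$, (2.6) gives $\mathbb EM_K^2\le4\theta^2$. It follows that $\|AW\|_*\le4\theta$. By (2.9) and (2.6), $\|W\|_*^2\le\mathbb Ew_K^2\le492p\theta^2$. Thus $V=(I+\alpha A)W$ satisfies

$$\|V\|_*^2\le\left(\sqrt{492p}+\tfrac{16}3p\right)^2\theta^2\le500p\theta^2. \tag{2.11}$$

(b) *The mean.* Let $\bar W=\mathbb EW$. By (2.6), $\bar W=p\,\mathbb EZ_K=p(\theta I-\mathcal L\bar W)$. Since $\alpha=p\bar\omega$, this reads

$$\mathbb EV=(I+\alpha A)\bar W=D,\qquad D=p\theta I+p\gamma\operatorname{dg}(A\bar WA). \tag{2.12}$$

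The essential point is that $D$ is diagonal, and hence symmetric. As $H\ge0$, we have $|(I+\alpha A)u|\ge|u|$ for all $u$, so $\|\bar W\|\le\|D\|$. Therefore $\|D-p\theta I\|\le\frac43p\beta^2\|D\|\le\|D\|/1875$, and

$$0.99\,p\theta I\le D\le1.01\,p\theta I. \tag{2.13}$$

(c) *A decreasing quadratic form.* As in [3], convergence is deduced from a positive definite form. Take

$$f(u)=p\theta\,v^TD^{-1}v,\qquad v=(I+\alpha A)u .$$

With $r=Au$, a cycle replaces $v$ by $v-Vr$. Since $v^Tr=u^THu+\alpha|r|^2$, equations (2.11)–(2.13) give

$$\begin{aligned}
\mathbb Ef(T_Ku)&=f(u)-2p\theta\,v^Tr+p\theta\,\mathbb E\,(Vr)^TD^{-1}Vr\\
&\le f(u)-2p\theta\left(u^THu+\alpha|r|^2\right)+506p\theta^2|r|^2\\
&\le f(u)-p\theta\,G(u),
\end{aligned}$$

where $G(u)=2u^THu+\alpha|r|^2$. The last step uses $506\theta\le p\le\alpha$.

Put $\nu=2\mu+\alpha s^2$, so that $0<\nu\le3$. Then $G(u)\ge\nu|u|^2$ and $|v|^2=|u|^2+\alpha G(u)$, whence $f(u)\le2G(u)/\nu$. Therefore

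$$\mathbb Ef(T_Ku)\le(1-\tfrac12p\theta\nu)f(u).$$

Iterating, and using (2.13) and $|u|\le|v|$, gives (2.3).

Finally, if $A\in\mathcal C(\mu,\beta)$ then $\|A\|\le\beta$, and $\|I+\alpha A\|\le1.001$. So $N=\lceil(p\theta\mu)^{-1}\log(2/\epsilon^2)\rceil$ cycles suffice, at an expected cost of $2pN$ sweeps. This proves Theorem 1.

**3. Random Orderings.** The dependence on $\mu$ and $\epsilon$ in Theorem 1 is the best possible. The proof adapts the familiar chain argument for gradient methods (see, e.g., [8]).

THEOREM 2. *Let $\beta\ge2$ and $0<\mu\le\frac12$. If a prescribed method, random or not and with any real factors, solves $\mathcal C(\mu,\beta)$ to accuracy $\epsilon$ in $m$ sweeps, then*

$$m\ge\tfrac1{264}\,\mu^{-1}\log(1/\epsilon).$$

*Proof.* Let $J$ have ones just below the diagonal and zeros elsewhere. Take $A=I-(1-\mu)J$, $b=e_1$ and $x_0=0$. The solution has components $(1-\mu)^{i-1}$. Renumber equations and unknowns by the same uniform random permutation $\pi$, chosen independently of the list. The matrix remains in the class, and the unknowns $\pi(k),\pi(k+1),\dots$ stay zero unless $\pi(1),\dots,\pi(k)$ is a subsequence of the list of indices.

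Put $k=\lceil66m\rceil$ and let $n\ge2k$. With probability at least $\frac34$ the list has length at most $4mn$. For such a list, the subsequence occurs with probability at most

$$\frac{(4mn)^k}{k!\;n(n-1)\cdots(n-k+1)}\le\left(\frac{8em}k\right)^k\le\frac13 .$$

Those unknowns therefore stay zero with probability at least $\frac12$. Averaging (1.3) over $\pi$ and letting $n\to\infty$ gives

$$\epsilon^2\ge\tfrac12(1-\mu)^{2(k-1)}\ge\tfrac12e^{-264\mu m}.$$

Since $2\epsilon^2\le\epsilon$, this proves Theorem 2.

Randomness without nesting does not attain this order. The real $3\times3$ circulant with eigenvalues $3-2\mu$ and $\mu\pm i$ lies in $\mathcal C(\mu,3)$ for small $\mu$. With independent uniform indices and factors fixed in advance, each step multiplies one eigencomponent of the mean error by $1-\omega(\mu+i)/3$. This has modulus at least $(1+\mu^2)^{-1/2}$ for every real $\omega$, so order $\mu^{-2}$ steps are needed.

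The pairs (2.2) contain a negative factor. Much of the gain survives with a single factor slightly below 2.

THEOREM 3. *Given $\beta\ge1$ and $0<\mu\le1$, there are $p>0$ and $\omega\in(1,2)$ such that the nested method, with every factor equal to $\omega$, solves $\mathcal C(\mu,\beta)$ to accuracy $\epsilon$ in $O(\mu^{-6/5}\log(1/\epsilon))$ sweeps. The constant depends only on $\beta$.*

*Proof.* Constants in this proof depend only on $\beta$, and $p$ is small. Equations (2.4) and (2.5) hold with $\sigma=\omega$ and $\theta=\omega(2-\omega)$. Since $\|A\|\le\beta$, both $z_k$ and $\sqrt n\|\Delta_k\|_*$ are at most $\theta+8\beta^2w_k$. As in (2.9), each step multiplies $\theta^2+w_k^2$ by at most $1+C/n$. Then (2.6) gives $\|W\|_*^2=O(p\theta^2)$.

With $\alpha=p\omega$, equation (2.12) is replaced by

$$\bar W+\alpha(A\bar W+\bar WA)=D,\qquad D=p\theta I+p\omega^2\operatorname{dg}(A\bar WA).$$

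Hence $\bar W$ and $D$ are both $p\theta(I+O(p))$. Keep the definitions of $V,f,v,r$, and put $Q=(I+\alpha A)^{-1}$. Then $f(u)=(1+O(p))|u|^2$ and $\mathbb EV=(D+\alpha^2A\bar WA)Q$, so that

$$\mathbb Ef(T_Ku)\le f(u)-2p\theta B+Cp\theta^2|r|^2,\qquad B=v^TQr+\alpha^2v^TD^{-1}A\bar WAQr. \tag{3.1}$$

Let $g=(u^THu)^{1/2}$. Then $A^Tu=2Hu-r$ and $|Hu|\le\beta^{1/2}g$. Using $Q=I-\alpha AQ$,

$$\begin{aligned}
v^TQr&=g^2+2\alpha\,r^TQr-2\alpha(Hu)^TQr\\
&=g^2+2\alpha|r|^2+O(p^2|r|^2+pg|r|).
\end{aligned}$$

The second term of $B$ is

$$\alpha^2(A^Tu)^TAr+O(p^3|u||r|)=O\left(p^2g|r|+p^2|r|^2+p^3|u||r|\right).$$

Since $\alpha\ge p$, the inequality of the means gives, for small $p$,

$$B\ge\tfrac12g^2+p|r|^2-C'p^5|u|^2 .$$

Choose $p=c\mu^{1/5}$ with $c$ small enough for the above and for $C'c^5\le\frac14$. Choose $\theta=c'p<1$ with $Cc'\le2$, and $\omega=1+\sqrt{1-\theta}$. As $g^2\ge\mu|u|^2$, (3.1) becomes

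$$\mathbb Ef(T_Ku)\le f(u)-\tfrac12p\theta\mu|u|^2\le(1-\tfrac14p\theta\mu)f(u).$$

Thus $O((\theta\mu)^{-1}\log(1/\epsilon))$ sweeps suffice. This proves Theorem 3.

**4. Deterministic Orderings.** Put $X=\frac12I+L$ and $Y=\frac12I+U$. For $\omega\ne0$ let $\rho=1/\omega-\frac12$. A forward and a backward SOR sweep multiply the error by

$$(\rho I+X)^{-1}(\rho I-Y)\qquad\text{and}\qquad(\rho I+Y)^{-1}(\rho I-X) \tag{4.1}$$

respectively. The next theorem applies to arbitrary lists, in which equations may be visited unequally often and every visit may have its own factor.

THEOREM 4. *Let $\beta\ge3$ and $0<\mu\le1/512$. Suppose that a deterministic prescribed method, whose factors lie in a compact interval $\Omega$ independent of $n$, solves $\mathcal C(\mu,\beta)$ to accuracy $\epsilon$ in $m$ sweeps.*

(a) *If $\Omega=[0,2]$, then $m\ge\frac1{100}\mu^{-3/2}\log(1/\epsilon)$.*

(b) *For every $\Omega$, $m\ge c\,\mu^{-1}\log(1/\mu)\log(1/\epsilon)$, where $c>0$ is an absolute constant.*

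Part (a) is related to the theorem of Sheng [11] and Suzuki [14] that exponential splittings with positive steps have order at most two. Here the method is not assumed to approximate any exponential, and its steps need not be small.

Two lemmas are needed. The first uses Ramsey's theorem to make an algorithm depend on order alone, an idea due in another setting to Yao [15].

LEMMA 1. *Under the hypotheses of Theorem 4 there is a single sequence of at most $2m$ forward and backward SOR sweeps whose product has norm at most $\epsilon$ for every $A\in\mathcal C(\mu,\beta)$. If $\Omega=[0,2]$, the factors of these sweeps lie in $[0,2]$.*

*Proof.* Fix $d\ge3$ and take $n$ very large. At least half of the indices occur at most $2m$ times in the list. By the pigeon-hole principle there is a set of indices, as large as we please, which all occur the same number $q\le2m$ of times, and whose $k$th factors lie in one interval of length $1/d$ for each $k\le q$.

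Let $t_k(i)$ be the position in the list of the $k$th visit to $i$. Colour each pair $i<j$ of this set by $\{(k,l):t_k(i)<t_l(j)\}$. The number of colours is bounded, so Ramsey's theorem gives $d$ indices all of whose pairs have the same colour. Call them $1,\dots,d$, and delete the other indices from the list.

Suppose that $q\ge1$ and $t_1(1)<t_1(2)$. Let $g$ be the largest number with $t_g(1)<t_1(2)$. Then $t_g(i)<t_1(i+1)$ for all $i<d$. If $g<q$, then $t_{g+1}(1)>t_1(2)$, and equality of colours gives

$$t_{g+1}(1)>t_1(3)>t_g(2).$$

By equality of colours again, $t_{g+1}(i)>t_g(d)$ for all $i$. The list therefore begins with $g$ visits to 1, then $g$ visits to 2, and so on up to $d$. If instead $t_1(1)>t_1(2)$, the same holds with the indices reversed.

The rest of the list again has all pairs of one colour, so the argument can be repeated. By (2.1), each run of $g$ visits is a single relaxation, and its factor lies in $[0,2]$ if the original factors do. The list thus consists of at most $q$ forward or backward passes.

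Let $d\to\infty$ through a sequence along which $q$, the run lengths and the directions are constant, and the $q$ intervals converge to points. In the limit each pass has a single factor. Given $A\in\mathcal C(\mu,\beta)$ of order $d_0\le d$, place it on the first $d_0$ selected indices and put the unit matrix on all other indices. The resulting matrix is in the class, so the passes, restricted to those $d_0$ indices, have a product of norm at most $\epsilon$. The lemma follows by continuity.

Discard the sweeps with zero factor, and let $\rho_k$ be the parameters of the others. Define the rational functions

$$\phi(x)=\frac{\prod_{\rm backward}(\rho_k-x)}{\prod_{\rm forward}(\rho_k+x)},\qquad\psi(x)=\frac{\prod_{\rm forward}(\rho_k-x)}{\prod_{\rm backward}(\rho_k+x)},$$

$$F(x)=\phi(x)\psi(x)=\prod_k\frac{\rho_k-x}{\rho_k+x}.$$

They are regular at $\frac12$, because $\rho_k\ne-\frac12$.

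LEMMA 2. *Let $x,y$ be complex numbers with $|x|,|y|\le\frac14$ and $\operatorname{Re}(x+y)\ge\mu$. Then $F$ is regular at $x$ and $y$, and*

$$|F(x)F(y)|\le\epsilon^2. \tag{4.2}$$

*Proof.* For $0\le t\le1$ let

$$g_t(z)=t\left(1+\tfrac43z+\tfrac23z^2\right)+(1-t)(1-z^3).$$

At $z=e^{i\vartheta}$ its real part is $\frac t3(1+2\cos\vartheta)^2+(1-t)(1-\cos3\vartheta)\ge0$. Also $g_t(e^{\pm2\pi i/3})=\pm it/\sqrt3$.

Write $x=\xi+i\eta$. Since $\xi+\sqrt3|\eta|\le2|x|\le\frac12$, we may take $t=\sqrt3|\eta|/(\frac12-\xi)$. Put

$$a_1(z)=\xi+(\tfrac12-\xi)g_t(z).$$

This non-constant real polynomial has constant term $\frac12$, and its other coefficients have absolute sum at most $1-2\xi$. On the unit circle it has real part at least $\xi$, and it takes the value $x$ there. Construct $a_2$ from $y$ in the same way.

With $J$ of order $d$ as in Theorem 2, put

$$X=a_1(J)\otimes I,\qquad Y=I\otimes a_2(J)^T,\qquad A=X+Y .$$

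Then $X$ is lower and $Y$ upper triangular, each with diagonal $\frac12I$. The symmetric part of $a_1(J)$ is a Toeplitz matrix with symbol $\operatorname{Re}a_1\ge\xi$, and similarly for $a_2$. Hence $H\ge\mu I$. The absolute row and column sums of $A$ are at most $3-2\operatorname{Re}(x+y)$, so $A\in\mathcal C(\mu,3)$.

As $X$ and $Y$ commute, the product of the sweeps (4.1) is $\phi(X)\psi(Y)$. Lemma 1 gives

$$\|(\phi\circ a_1)(J)\|\;\|(\psi\circ a_2)(J)\|\le\epsilon .$$

If $h$ is rational and regular at 0, then $\|h(J)\|$ increases with $d$ to $\sup_{|z|<1}|h(z)|$, whether this is finite or not. (This is the norm theorem for Toeplitz matrices; see, e.g., [2].) Neither composite function vanishes identically, so both suprema are finite and their product is at most $\epsilon$.

Thus $\phi$ is regular at $x$, $\psi$ is regular at $y$, and $|\phi(x)\psi(y)|\le\epsilon$. Exchanging $x$ and $y$ and multiplying gives the lemma.

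*Proof of Theorem 4.* (a) Here every $\rho_k\ge0$. Take $x=-\frac18$ and $y=\frac18+\mu+\frac i8$. No $\rho_k$ equals $\frac18$, for otherwise $F$ would have a pole at $x$. With $\Pi_\pm=|\rho\pm x|^2|\rho\pm y|^2$, expansion gives

$$\Pi_+-\Pi_-=4\rho\left[\mu\rho^2-\tfrac18|y|^2+\tfrac1{64}\left(\tfrac18+\mu\right)\right]\le4\rho\left(\mu\rho^2-\tfrac1{512}\right).$$

Hence $\Pi_-/\Pi_+\ge1$ unless $\rho>(512\mu)^{-1/2}\ge1$. In that case $\Pi_+\ge\frac12\rho^4$, and

$$\Pi_-/\Pi_+\ge1-8\mu/\rho\ge1-182\mu^{3/2}.$$

There are at most $2m$ sweeps, so (4.2) gives

$$\epsilon^4\ge(1-182\mu^{3/2})^{2m}\ge\exp(-400m\mu^{3/2}),$$

which is (a).

(b) Remove from $F$ the factors with $\rho_k=0$, and cancel pairs with $\rho_k=-\rho_l$. This does not change $|F|$, and each remaining $-\rho_k$ is a pole. Lemma 2, with $y=\frac14$, then shows that $|\rho_k|>\frac15$. For $|x|<\frac15$ put

$$\Lambda(x)=\sum_k\log\frac{1+x/\rho_k}{1-x/\rho_k}=2\sum_{j\ \rm odd}\frac{\tau_jx^j}j,\qquad\tau_j=\sum_k\rho_k^{-j}.$$

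This function is odd, its real part is $-\log|F|$, and $\Lambda'=O(m)$ for $|x|\le\frac16$. All constants here are absolute. Taking $y=-x'$ in (4.2) gives

$$\operatorname{Re}\Lambda(x)-\operatorname{Re}\Lambda(x')\ge2\log(1/\epsilon)\qquad\text{if }\operatorname{Re}(x-x')\ge\mu. \tag{4.3}$$

Let $x,x'$ have equal real parts and moduli at most $\frac17$. Then

$$\operatorname{Re}\Lambda(x')\le\operatorname{Re}\Lambda(x+\mu)\le\operatorname{Re}\Lambda(x)+O(m\mu),$$

and likewise with $x$ and $x'$ exchanged. So for real $t$ with $|t|\le\frac1{30}$, the analytic function $\Lambda(x+it)-\Lambda(x)$ has real part $O(m\mu)$ on $|x|\le\frac1{10}$. By Schwarz's integral formula,

$$\Lambda'(x+it)-\Lambda'(x)=O(m\mu)\qquad(|x|\le\tfrac1{20}).$$

Let $h(x)$ be the average of $\Lambda'(x+it)$ over these $t$. On $|x|\le\frac1{20}$ we have $\Lambda'-h=O(m\mu)$ and

$$h'(x)=-15i\left[\Lambda'(x+\tfrac i{30})-\Lambda'(x-\tfrac i{30})\right]=O(m\mu).$$

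Therefore $\Lambda'(x)=2\tau_1+O(m\mu)$ on that disc. Cauchy's estimate gives $\tau_j=O(20^jm\mu)$ for odd $j\ge3$.

Let $d$ be the largest odd integer with $12^d\le1/\mu$, and let $C_d$ be the Chebyshev polynomial of degree $d$. It is odd and bounded by 1 on $[-1,1]$. Its linear coefficient is $\pm d$, and its coefficients have absolute sum at most $3^d$. Hence

$$2m\ge\left|\sum_kC_d\!\left(\frac1{5\rho_k}\right)\right|\ge\frac{d|\tau_1|}5-O(12^dm\mu),$$

so that $\tau_1=O(m/\log(1/\mu))$. Finally, (4.3) with $x=\mu$ and $x'=0$ gives

$$2\log(1/\epsilon)\le\Lambda(\mu)=2\tau_1\mu+O(m\mu^2)=O\!\left(\frac{m\mu}{\log(1/\mu)}\right).$$

This proves Theorem 4.

The corresponding upper bounds follow from the standard theory of splitting methods.

THEOREM 5. *Let $\beta\ge1$ and $0<\mu\le1$. SSOR, with a suitable positive factor of order $\mu^{1/2}$, solves $\mathcal C(\mu,\beta)$ to accuracy $\epsilon$ in $O(\mu^{-3/2}\log(1/\epsilon))$ sweeps. If the interval $\Omega$ strictly contains $[0,2]$, then for each integer $k\ge1$ a deterministic prescribed method with factors in $\Omega$ does so in $O(\mu^{-1-1/(2k)}\log(1/\epsilon))$ sweeps. The constants depend only on $\beta$, $k$ and $\Omega$.*

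*Proof.* With $\omega=2h/(2+h)$, the SSOR matrix is

$$S_1(h)=(I+hY)^{-1}(I-hX)(I+hX)^{-1}(I-hY).$$

Direct multiplication shows that, for $k=1$,

$$S_k(-h)S_k(h)=I,\qquad S_k(h)=e^{-2hA}+O(h^{2k+1}). \tag{4.4}$$

By the composition theorem of [14, 16], if $S_k$ satisfies (4.4), then

$$S_{k+1}(h)=S_k(ch)\,S_k((1-2c)h)\,S_k(ch),\qquad c=\left(2-2^{1/(2k+1)}\right)^{-1},$$

satisfies it with $k+1$ in place of $k$. Since $\|X\|,\|Y\|\le\beta$, the function $S_k$ is analytic and bounded on a disc, with radius and bound depending only on $k$ and $\beta$. The remainder in (4.4) is therefore uniform in $n$.

For $h>0$ we have $\|e^{-2hA}\|\le e^{-2h\mu}$. Taking $h$ to be a small multiple of $\mu^{1/(2k)}$ gives $\|S_k(h)\|\le1-h\mu$, and repetition gives the stated counts.

All factors can be made as small as we please, and for $k=1$ they are positive. A small negative factor $-\eta$ either lies in $\Omega$, or is obtained through (2.1) from the two factors $2$ and $2+\eta$ in $\Omega$. This proves Theorem 5.

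**5. Conclusions.** When the rows and columns of $A$ have bounded length, relaxation alone can solve a system with $H\ge\mu I$ in a number of sweeps proportional to $\mu^{-1}$, and no prescribed method does better. Equation (2.12) explains why. The mean of a nested cycle is exactly

$$I-(I+\alpha A)^{-1}DA$$

with $D$ positive and diagonal, so the method acquires the damping of an implicit step without solving an auxiliary system. As in Ostrowski's theorem, the factors need not change as $\mu\to0$. Convergence persists at $\mu=0$ if $A$ is non-singular.

The rate in (2.3) does not involve $\|A\|$. For example, let $A_{ij}=n^{-1/2}\operatorname{sgn}(i-j)$ for $i\ne j$. Then $\|A\|$ is of order $\sqrt n$, but Theorem 1 applies with $\beta=\sqrt2$ and $\mu=1$, and $O(\log(n/\epsilon))$ sweeps suffice.

Among deterministic prescribed methods with factors in $[0,2]$, SSOR is optimal up to a constant, and the exponent is $3/2$. Any enlargement of this interval brings the exponent arbitrarily close to 1, although a logarithmic loss remains.

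These results concern orders of magnitude. The constants in Theorem 1 are far too pessimistic for computation, and the power $\beta^4$ is not claimed to be the best. Theorem 4 relies on the guarantee holding for all $n$, and its proof uses extremely large systems. None of the lower bounds covers orderings chosen by inspecting the matrix or the residuals. It remains open whether a random prescribed method with factors in $[0,2]$ can attain order $\mu^{-1}$.
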